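# Regression Estimation for a Time Series from Its Size-Biased Record

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each value of a stationary time series is recorded with a known positive probability $w$ that depends on its size. The recorded values keep their order, but the places of the missing ones are unknown. We show that one such record determines all finite-dimensional distributions of any ergodic series, even when $w$ tends to zero at the origin, and we give an explicit strongly consistent estimator. Under polynomial strong mixing, Hölder smoothness and mild non-degeneracy conditions, we then obtain the pointwise minimax rate for the autoregression function of a bounded response, for a general $w$, up to a power of the logarithm of that rate. The lower bound holds already for Markov chains. In the length biased case, where the probability of a weight below $\eta$ may be of order $\eta^a$, the minimax risk for smoothness $\beta$ has the exact order $(\log n)^{-a\beta/(\beta+1)}$.

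## 1 Introduction

Regression from biased data is usually handled by weighting each observation by the inverse of its chance of selection. The device goes back to Cox (1969). It was used for independent pairs by Ahmad (1995), Sköld (1999) and Cristóbal and Alcalá (2000). Chaubey, Laïb and Li (2011), motivated by time series, carried it over to stationary ergodic pairs and recovered the classical mean squared error $n^{-4/5}$. Their first example of admissible dependence is a Markov process whose next value is the response.

In all these papers a covariate and its response are selected together. This is not what happens when a time series is itself sampled with size bias. Let $(U_t)_{t\in\mathbb Z}$ be a non-negative stationary process, called the *source*, and let $w:\mathbb R^+\to[0,1]$ be a known Borel function. Given the source, let $\xi_t$ be independent indicators with

$$\mathbb P(\xi_t=1\mid U)=w(U_t).\tag{1.1}$$

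Let $\tau_1<\tau_2<\cdots$ be the times $t\ge1$ at which $\xi_t=1$. We observe the *record* $X_i=U_{\tau_i}$, $1\le i\le n$, but not the times $\tau_i$. For a Borel function $\phi$ with $|\phi|\le1$, we want to estimate

$$m(x)=\mathbb E(\phi(U_1)\mid U_0=x).$$

For instance, let the $U_t$ be the lengths of successive stays in a system that is inspected at Poisson times of rate $\lambda$. Suppose that only the lengths of the stays met by an inspection are listed. Then $w(u)=1-e^{-\lambda u}$, and short stays are found with a chance nearly proportional to their length.

Neighbours in the record need not be neighbours in the source, and inverse weighting does not repair this. Even for $w\equiv p$, a linear autoregression with slope $\rho$ gives a record with slope $p\rho/(1-(1-p)\rho)$. When $w$ is close to zero, long stretches of the source can vanish altogether. It is then unclear whether $m$ is identified at all.

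We prove that the whole law of an ergodic source is identified as soon as $w(U_0)>0$ almost surely. We also determine how fast it can be learned, over the mixing and smoothness classes of Section 2.1. The answer is one explicit functional of the distribution of the weights. It gives the classical exponent when $w\ge1/2$, a smaller exponent when the least weight lies in $(0,1/2)$, and a logarithmic rate under length bias with a power law at the origin. This contrasts with the usual theory, in which the bias leaves nonparametric rates unchanged (see Efromovich (2004)).

Time series with gaps at known positions have been studied since Parzen (1963). Barsotti *et al.* (2014) allow unknown gaps for a finite Markov chain, the gaps being independent of the chain. For constant $w$ and a binary source, (1.1) is the deletion channel. In that setting Chen *et al.* (2020) recover the subword counts of a string from polynomially many independent records, by extrapolating a generating polynomial. Our polynomial (2.1) is an inverse weighted estimate of theirs. Related work with many records includes Nazarov and Peres (2017), Mazooji and Shomorony (2022), and Hartung *et al.* (2018), who let the deletion probability vary.

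The closest sharp result is that of Polyanskiy *et al.* (2017), following Moitra and Saks (2013), on independent binary vectors erased at a constant rate. The exponent $\gamma$ in (2.4), with its elbow at $1/2$, is theirs. So is the use of the three-lines method and its extremal functions to obtain that exponent. Smoothing an alternating series by random truncation is an idea of Orlitsky *et al.* (2016).

Here there is a single dependent trajectory, and the weights may be arbitrarily small, so that no single extrapolation serves all observations. We split the weights into about $\log n$ levels and extrapolate each level by an amount chosen from the data. Section 2 defines the estimator, Section 3 states the results, and Section 4 works out examples. The proofs are in Section 5.

## 2 Smooth Estimator of the Autoregression Function

Fix $k\ge1$ and a bounded Borel function $g$ on $(\mathbb R^+)^{k+1}$. Let $A$ be a Borel set such that $g(u_0,\dots,u_k)=0$ whenever $u_0\notin A$. Unless stated otherwise, $A=\mathbb R^+$. We first estimate the complete-data sum

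$$S_N(g)=\sum_{t=1}^{N-k}g(U_t,\dots,U_{t+k})$$

at the unobserved time $N=\tau_n$.

Let $n\ge3$ and $J=\lceil\log n\rceil$. For $0\le j\le J$, let $Y_1,Y_2,\dots$ be the subsequence of $X_1,\dots,X_n$ formed by the values with $w(X_i)>j/J$. For complex $s\ne 0$, put

$$\hat H_j(s)=\sum_{i_0<\dots<i_k}\frac{g(Y_{i_0},\dots,Y_{i_k})}{w(Y_{i_0})\cdots w(Y_{i_k})}\prod_{\substack{i_0<i<i_k\\ i\notin\{i_0,\dots,i_k\}}}\Big(1-\frac1{s\,w(Y_i)}\Big).\tag{2.1}$$

At $s=1$, the product cancels on average the tuples that were not consecutive. However, it is stable only when $\operatorname{Re}s>1/(2w)$ for the weights involved. The value at $1$ must therefore be reached by extrapolation.

Define the coefficients $c_{j,\ell}$ by $\hat H_{j-1}(s)-\hat H_j(s)=\sum_{\ell\ge0}c_{j,\ell}s^{-\ell}$. Let $n_j$ be the number of $i\le n$ with $(j-1)/J<w(X_i)\le j/J$, and let $n_A$ be the number with $X_i\in A$. For $2\le j\le J$, set

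$$\sigma_j^-=\frac12+\frac1{4j},\qquad \sigma_j^+=\max\Big(1,\frac J{2(j-1)}\Big)+\frac1J,\qquad T_j=\frac1{\sigma_j^+-\sigma_j^-}\log\frac{\sqrt{1+\min(n_j,n_A)}}{J^{2k+5}}.$$

Let $Q_b$ be the gamma distribution function with shape $b$ and scale $1$, which vanishes on the negative half-line. The estimator is

$$\hat S_n(g)=\sum_{j=2}^J\sum_{\ell\ge0}c_{j,\ell}\,Q_{\ell+2k+3}(T_j).\tag{2.2}$$

This is a finite sum. It is linear in $g$ for fixed $A$, and it requires no knowledge of the law of the source.

Write $[y/z]$ for the ratio truncated to $[-1,1]$, with the value $0$ if $z=0$. For $|g|\le1$ we estimate $\vartheta(g)=\mathbb Eg(U_0,\dots,U_k)$ by $\hat\vartheta_n(g)=[\hat S_n(g)/\hat S_n(1)]$.

For regression with smoothness $\beta>0$, let $K$ be a bounded kernel supported by $[0,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for integers $1\le i<\beta$. Take $k=1$, $A=[x,x+h]$, and

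$$\hat m_{n,h}(x)=\big[\hat S_n(g_1)/\hat S_n(g_0)\big],\qquad g_i(u,v)=K\Big(\frac{u-x}h\Big)\phi(v)^i.\tag{2.3}$$

The kernel is one-sided, so the boundary point $x=0$ needs no special treatment.

### 2.1 Notation and assumptions

Fix a probability measure $\nu$ on $\mathbb R^+$ with $\nu\{w=0\}=0$. It serves as an envelope for the marginal law of the source. For $0<\eta\le1$, put

$$F(\eta)=\nu\{w\le\eta\},\qquad \gamma(\eta)=\min\Big(\frac12,\frac\eta{2(1-\eta)}\Big).\tag{2.4}$$

Note that $\eta/2\le\gamma(\eta)\le\eta$, and that $\gamma$ is Lipschitz with constant $2$. For $0<h\le1$, writing $G=\min(F(\eta),h)$, define

$$\Phi_n(\eta,h)=\frac{G}{\max(1,nG)^{\gamma(\eta)}},\qquad R_n(h)=\sup_{0<\eta\le1}\Phi_n(\eta,h),\qquad R_n=R_n(1).\tag{2.5}$$

Each $\Phi_n(\eta,\cdot)$ is concave and nondecreasing. Hence $R_n(h)$ is nondecreasing, $R_n(h)/h$ is nonincreasing, and both are continuous. Also $R_n(h)=h$ for $h\le1/n$. Finally $R_n\le\max(F(\eta),n^{-\eta/2})$ for every $\eta$, so $R_n\to0$. The equation

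$$R_n(h_n)=h_n^{\beta+1}\tag{2.6}$$

therefore has a unique root $h_n\in[1/n,1]$, and $h_n\to0$.

Fix $L\ge1$, $r\ge2$, $x\ge0$ and $I=[x,x+h_0]$ with $0<h_0\le1$. We use the following conditions on the stationary source.

**(A1)** The source is ergodic and $w(U_0)>0$ a.s.

**(A2)** The law of $U_0$ is at most $L\nu$.

**(A3)** The strong mixing coefficients satisfy $\alpha(t)\le Lt^{-r}$ for $t\ge1$.

**(A4)** (i) On $I$, the variable $U_0$ has a Lebesgue density $f\ge1/L$, and $f$ and $m$ have Hölder norms of order $\beta$ at most $L$.

(ii) $\mathbb P(U_0\in[x,x+h],\,U_t\in[x,x+h])\le Lh^2$ for $t\ge1$ and $0<h\le h_0$.

Let $\mathcal P$ be the class of sources satisfying (A2)–(A4), and let $\mathcal P_M$ consist of the Markov chains in $\mathcal P$. The lower bounds need two further conditions.

**(B1)** The measure $\nu$ has no atoms, and on $I$ it is at least a positive multiple of Lebesgue measure. The function $\phi$ is not $\nu$-a.e. constant outside $I$.

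**(B2)** For some $c>0$ and all $\eta\in(0,1]$, we have $\nu(\{w\le\eta\}\setminus I)\ge cF(\eta)$.

Conditions (A3) and (A4) serve only to control the estimator that one would compute from the complete series. Condition (B2) says that the small weights are not confined to $I$. Under (B1), it holds if $w$ is constant, and also if $w$ is nondecreasing and $\nu[0,x)>0$.

The letters $c,C$ denote positive constants. Unless stated otherwise, they depend only on the fixed objects $w,\nu,\phi,I,K,k,L,r,\beta$. We put $\kappa=7k+22$.

## 3 Main Results

### 3.1 Consistency with rate

The first theorem uses no mixing, Markov or smoothness condition, and no condition on the moments of $1/w$.

**Theorem 1.** *Assume (A1).*

*(i) For every $k\ge1$ and every Borel $g$ with $|g|\le1$,*

$$\hat\vartheta_n(g)\longrightarrow\mathbb Eg(U_0,\dots,U_k)\quad a.s.$$

*In particular, for a given $w$, two sources satisfying (A1) whose records have the same law are equal in law.*

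*(ii) Assume also (A2), and fix $k$. Let $g$, $A$ and $h\in(0,1]$ depend on $n$, with $|g|\le1$ and $\mathbb P(U_0\in A)\le Lh$. Then*

$$\frac1n\big|\hat S_n(g)-S_{\tau_n}(g)\big|=O_{\mathbb P}\Big(R_n(h)\log^{\kappa+1}\frac e{R_n(h)}\Big).$$

### 3.2 Minimax risk

**Theorem 2.** *For all large $n$,*

$$\sup_{\mathcal P}\mathbb E|\hat m_{n,h_n}(x)-m(x)|\le C\,h_n^\beta\log^{\kappa+1}(e/h_n).$$

*Moreover, uniformly over $|g|\le1$ and over sources satisfying (A2) and (A3),*

$$\mathbb E|\hat\vartheta_n(g)-\vartheta(g)|\le C\,R_n\log^{\kappa+1}(e/R_n).$$

The next theorem shows that only the logarithmic factors can be improved. Let $g^*(u,v)=1_I(u)\phi(v)$. The infima below are over all functions of $X_1,\dots,X_n$.

**Theorem 3.** *Assume (B1) and (B2), let $L$ be a large enough constant, and put $q=2\lceil r\rceil+4$. For all large $n$,*

$$\inf_{\tilde m}\sup_{\mathcal P_M}\mathbb E|\tilde m-m(x)|\ge\frac{c\,h_n^\beta}{\log^q(e/h_n)},\qquad \inf_{\tilde\vartheta}\sup_{\mathcal P_M}\mathbb E|\tilde\vartheta-\vartheta(g^*)|\ge\frac{c\,R_n}{\log^q(e/R_n)}.$$

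The gap between the two theorems is a power of the logarithm of the rate. Thus the minimax risks are $(h_n^{\beta})^{1+o(1)}$ and $R_n^{1+o(1)}$, however slowly these tend to zero.

### 3.3 Exact order for length biased data

When the weights follow a power law near zero, there is no gap.

**Theorem 4.** *Assume (B1) and (B2), let $L$ be a large enough constant, and suppose that $F(\eta)\asymp\eta^a$ on $(0,1]$ for some $a>0$. Then*

$$\inf_{\tilde m}\sup_{\mathcal P}\mathbb E|\tilde m-m(x)|\asymp(\log n)^{-a\beta/(\beta+1)},\qquad \inf_{\tilde\vartheta}\sup_{\mathcal P}\mathbb E|\tilde\vartheta-\vartheta(g^*)|\asymp(\log n)^{-a}.$$

*The same holds over $\mathcal P_M$. These orders are attained by $\hat m_{n,h}(x)$ with $h=(\log n)^{-a/(\beta+1)}$ and by $\hat\vartheta_n(g^*)$.*

**Remarks.**

1) The sources in $\mathcal P_M$ satisfy $\mathbb E(\phi(U_{t+1})\mid U_s,\,s\le t)=m(U_t)$. This is the martingale condition (A5)(i) of Chaubey, Laïb and Li (2011). Theorem 3 shows that it does not restore the classical rate once values are selected one at a time. We do not treat smaller classes, such as chains with uniformly smooth transition densities or uniformly geometric mixing.

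2) In Theorem 1, $w$ must be known together with its scale. Indeed, sampling a source with weight $w/2$ is the same as first thinning it with probability $1/2$, which gives another stationary ergodic source, and then sampling with weight $w$.

3) The bandwidth $h_n$ depends on $\nu$ and $\beta$. The powers of $J$ in $T_j$ were chosen to shorten the proofs and are very conservative. We make no claim about moderate sample sizes.

## 4 Examples

Throughout this section the conditions of Theorem 3 are in force.

### 4.1 Weights bounded away from zero

Let $p>0$ be the $\nu$-essential infimum of $w$. For $h\ge1/n$ and every $\eta$, (2.5) gives

$$F(\eta)\,h\,(nh)^{-\gamma(\eta)}\le R_n(h)\le h\,(nh)^{-\gamma(p)}.$$

Take $\eta$ arbitrarily close to $p$ with $F(\eta)>0$, and solve (2.6). The minimax risk for $m(x)$ is

$$n^{-\frac\beta{2\beta+1}+o(1)}\quad\text{if }p\ge\tfrac12,\qquad\qquad n^{-\frac{\beta p}{2\beta(1-p)+p}+o(1)}\quad\text{if }p<\tfrac12.$$

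The least weight decides the exponent, even if it occurs far from $x$ and every value near $x$ is recorded.

### 4.2 Length biased case

Let $w(u)=1-e^{-\lambda u}$ or $w(u)=\min(\lambda u,1)$, and let $x>0$. If $\nu$ is a gamma law with shape $a$, then $F(\eta)\asymp\eta^a$ and Theorem 4 applies. For an exponential envelope and $\beta=2$, the best possible error is of order $(\log n)^{-2/3}$. The classical order for this smoothness is $n^{-2/5}$.

Intermediate rates also occur. For an inverse gamma envelope, $\log F(\eta)\sim-b/\eta$ as $\eta\to0$, for some $b>0$. The supremum in (2.5) is then found by minimizing $(1+o(1))(b/\eta+\frac12\eta\log n)$. This gives

$$R_n=\exp\{-(1+o(1))\sqrt{2b\log n}\}.$$

## 5 Proofs

The upper bounds come from an inequality that holds for each individual sequence. Up to the end of the proof of Proposition 1, the source is a fixed sequence $u_1,u_2,\dots$ with $w_t=w(u_t)>0$. We assume $|g|\le1$, and constants depend on $k$ only. Fix integers $J\ge2$ and $N\le e^{2J}$. Put $\zeta_t=\xi_t/w_t$, so that the $\zeta_t$ are independent with mean $1$.

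Let $\mathcal W_j=\{t\le N:w_t>j/J\}$, and call $\mathcal W_{j-1}\setminus\mathcal W_j$ the *level* $j$. Let $N_j$ be the size of level $j$. Let $N_A=\#\{t\le N:u_t\in A\}$ and $V_j=\min(N_j,N_A)$. For $N'\le N$, put

$$V_j(N')=\min\big(\#\{t\le N':t\text{ is in level }j\},\ \#\{t\le N':t\in\mathcal W_{j-1},\,u_t\in A\}\big)\le V_j.$$

Consider a tuple $\mathbf t=(t_0<\dots<t_k)$ in $\mathcal W_j$. Its *span* is $[t_0,t_k]$. It *skips* the other elements of $\mathcal W_j$ in its span, and $v(\mathbf t)$ denotes their number. Define

$$Z_{\mathbf t}(s)=g(u_{t_0},\dots,u_{t_k})\prod_{i=0}^k\zeta_{t_i}\prod_{t\text{ skipped}}\Big(1-\frac{\zeta_t}s\Big).$$

Its mean is

$$z_{\mathbf t}(s)=g(u_{t_0},\dots,u_{t_k})(1-1/s)^{v(\mathbf t)}.$$

Let $\hat H_j^{N'}$ and $H_j^{N'}$ be the sums of $Z_{\mathbf t}$ and $z_{\mathbf t}$ over the tuples in $\mathcal W_j$ with $t_k\le N'$. Put

$$\hat D_j^{N'}=\hat H_{j-1}^{N'}-\hat H_j^{N'},\qquad D_j^{N'}=H_{j-1}^{N'}-H_j^{N'}.$$

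Unrecorded times have $\zeta_t=0$. Hence, if $\tau_n\le N$, then $\hat H_j^{\tau_n}$ is the observable polynomial (2.1). Since $\mathcal W_0=\{1,\dots,N\}$ and $\mathcal W_J$ is empty,

$$S_{N'}(g)=H_0^{N'}(1)=\sum_{j=1}^JD_j^{N'}(1).\tag{5.1}$$

**Lemma 1.** *a) For $1\le j\le J$ and $\operatorname{Re}s=\sigma>1/2$,*

$$|D_j^{N'}(s)|\le2(k+1)\,V_j(N')\Big(\frac{|s|^2}{\sigma-1/2}\Big)^{k+1}.$$

*b) For $2\le j\le J$ and $\operatorname{Re}s=\sigma_j^+$,*

$$\Big\|\max_{N'\le N}|\hat D_j^{N'}(s)-D_j^{N'}(s)|\Big\|_2\le4(k+1)\,V_j^{1/2}\big(J^{3/2}|s|^2\big)^{k+1}.$$

**Proof of Lemma 1.** A tuple whose span contains no time of level $j$ contributes equally to the sums over $\mathcal W_{j-1}$ and $\mathcal W_j$, so it cancels. A tuple with $u_{t_0}\notin A$ contributes zero. Discard both kinds, and treat the two remaining sums separately.

In either set $\mathcal W$, classify the tuples by two data:

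- the numbers $v_1,\dots,v_k$ of times skipped between successive entries, with sum $v$;
- the residue modulo $k+1+v$ of the rank of $t_0$ in $\mathcal W$.

The tuples of one class have disjoint spans. Each span contains a time of level $j$, and starts at a time of $\mathcal W_{j-1}$ with value in $A$. A class therefore has at most $V_j(N')$ members with $t_k\le N'$. Moreover, for $0\le\rho<1$,

$$\sum_{\text{classes}}\rho^v\le\sum_{v_1,\dots,v_k\ge0}(k+1+v)\rho^v=\frac{k+1-\rho}{(1-\rho)^{k+1}}.\tag{5.2}$$

For a), take $\rho=|1-1/s|$. Then $\rho^2=1-(2\sigma-1)/|s|^2$, so $1-\rho\ge(\sigma-1/2)/|s|^2$. The claim follows from (5.2).

For b), every $t\in\mathcal W_{j-1}$ has $\mathbb E\zeta_t^2=1/w_t\le\min(J,\,2\sigma_j^+-2/J)$. Therefore

$$\mathbb E\Big|1-\frac{\zeta_t}s\Big|^2=1-\frac{2\sigma_j^+-1/w_t}{|s|^2}\le\rho^2,\qquad\text{where now }\rho=1-\frac1{J|s|^2}.$$

It follows that $\|Z_{\mathbf t}-z_{\mathbf t}\|_2\le J^{(k+1)/2}\rho^{v(\mathbf t)}$. Within a class these variables are centered and independent, and the restriction $t_k\le N'$ selects an initial segment. By Doob's inequality, the maximal partial sum of a class has $L^2$ norm at most $2V_j^{1/2}J^{(k+1)/2}\rho^v$. Summing over the classes with (5.2) gives b). $\square$

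The gamma weights in (2.2) carry out the extrapolation, as the next lemma shows.

**Lemma 2.** *Let $P(s)=\sum_\ell c_\ell s^{-\ell}$ be a polynomial in $1/s$, let $T\in\mathbb R$, and put*

$$\mathcal I_\sigma(P)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\frac{P(s)\,e^{T(s-1)}}{s^{2k+3}(s-1)}\,ds.$$

*If $0<\sigma^-<1<\sigma^+$, then*

$$\sum_\ell c_\ell Q_{\ell+2k+3}(T)=\mathcal I_{\sigma^+}(P)=P(1)+\mathcal I_{\sigma^-}(P).$$

**Proof of Lemma 2.** For $\operatorname{Re}s>1$, the Laplace transform of $T\mapsto e^TQ_b(T)$ is $s^{-b}/(s-1)$. The inversion formula gives the first equality. The second follows by moving the line across the simple pole at $1$. $\square$

**Proposition 1.** *There are an event $\Omega$ and a random variable $W\ge0$, with*

$$\mathbb P(\Omega^c)\le2e^{2J-J^2},\qquad \mathbb EW^2\le CJ^{-2},$$

*such that on $\Omega$, for all $n$ with $\lceil\log n\rceil=J$ and $\tau_n\le N$,*

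$$|\hat S_n(g)-S_{\tau_n}(g)|\le C(1+W)\sum_{j=1}^Jj^\kappa\,V_j^{\,1-\gamma(j/J)}.\tag{5.3}$$

**Proof of Proposition 1.** Consider the levels $2,\dots,J$ and the set $\{t\in\mathcal W_1:u_t\in A\}$. Let $\Omega$ be the event that none of these sets has $J^3$ successive members that are all unrecorded. Then

$$\mathbb P(\Omega^c)\le2N(1-1/J)^{J^3}\le2e^{2J-J^2}.$$

On $\Omega$, for $j\ge2$ and $\tau_n\le N$,

$$J^{-3}V_j(\tau_n)\le1+\min(n_j,n_A)\le1+V_j.\tag{5.4}$$

We compare (2.2) with (5.1) level by level. Level $1$ is omitted from (2.2). By Lemma 1a), it costs at most $CV_1\le Ce^2V_1^{1-\gamma(1/J)}$. A level with $V_j=0$ contributes to neither sum.

Now let $j\ge2$ and $V_j\ge1$. By Lemma 2 with $T=T_j$, the error at level $j$ is

$$\mathcal E_j=\mathcal I_{\sigma_j^+}(\hat D_j^{\tau_n}-D_j^{\tau_n})+\mathcal I_{\sigma_j^-}(D_j^{\tau_n}).$$

Define

$$\Xi_j=\frac1{2\pi}\int_{\operatorname{Re}s=\sigma_j^+}\frac{\max_{N'\le N}|\hat D_j^{N'}(s)-D_j^{N'}(s)|}{|s|^{2k+3}|s-1|}\,|ds|.$$

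On a line $\operatorname{Re}s=\sigma>1/2$ with $\sigma\ne1$ we have $|s|\ge|s-1|$, so that $\int|s|^{-1}|s-1|^{-1}|ds|\le\pi/|\sigma-1|$. Lemma 1 and Minkowski's inequality then give $\|\Xi_j\|_2\le CV_j^{1/2}J^{(3k+5)/2}$, and

$$|\mathcal E_j|\le e^{T_j(\sigma_j^+-1)}\,\Xi_j+Cj^{k+1}V_j(\tau_n)\,e^{-T_j(1-\sigma_j^-)}.$$

This bound holds for each outcome, so the dependence of $T_j$ on the data does no harm. Put

$$W=J^{-(2k+5)}\sum_{j\ge2,\ V_j\ge1}V_j^{-1/2}\,\Xi_j.$$

Then $\|W\|_2\le CJ^{-(k+3)/2}\le C/J$.

Let $\theta=(1-\sigma_j^-)/(\sigma_j^+-\sigma_j^-)\in(0,1)$. The definition of $T_j$ and (5.4) yield

$$e^{T_j(\sigma_j^+-1)}\le(2V_j)^{(1-\theta)/2}J^{-(2k+5)(1-\theta)},\qquad V_j(\tau_n)\,e^{-T_j(1-\sigma_j^-)}\le V_j^{1-\theta/2}J^{(2k+7)\theta}.$$

Consequently,

$$|\mathcal E_j|\le C(1+W)\,j^{k+1}\,V_j^{1-\theta/2}\,J^{(2k+7)\theta}.\tag{5.5}$$

It remains to locate $\theta$. Write $\eta=(j-1)/J$ and $\sigma^*=\max(1,1/(2\eta))$, so that $2\gamma(\eta)=1/(2\sigma^*-1)$. Since $\sigma_j^+-\sigma_j^-\le(\sigma^*-\frac12)(1+2/J)$,

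$$\theta\ge2\gamma(\eta)\Big(1-\frac1{2j}-\frac2J\Big)\ge2\gamma(\eta)-\frac3J\ge2\gamma(j/J)-\frac7J.$$

As $V_j\le e^{2J}$, we get $V_j^{1-\theta/2}\le e^7V_j^{1-\gamma(j/J)}$.

In the other direction, $\sigma_j^-\le5/8$ gives $\theta\le4/(3\sigma^*)\le3j/J$. Also $J^{j/J}=j^{j/J}(J/j)^{j/J}\le2j$, and so $J^\theta\le(2j)^3$. Inserting these bounds in (5.5) proves (5.3), because $k+1+3(2k+7)=\kappa$. $\square$

From here on the source is random, and Proposition 1 is applied conditionally on it.

**Proof of Theorem 1.** Let $\mu=\mathbb Ew(U_0)>0$. The ergodic theorem, together with the strong law for $\xi_t-w(U_t)$, gives $\tau_n/n\to1/\mu$ a.s. For each $J$, take $N=\lceil2e^J/\mu\rceil$. For large $n$ we have $N\le e^{2J}$ and $N\le Cn$, where $C$ depends on $\mu$. Almost surely, $\tau_n\le N$ for all large $n$.

*Part (i).* By the Borel–Cantelli lemma, almost surely $\Omega$ occurs and $W\le1$ for all large $J$. Since $N\ge e^J$ and $j/(2J)\le\gamma(j/J)\le1/2$, (5.3) then gives

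$$\frac1n|\hat S_n(g)-S_{\tau_n}(g)|\le C\sum_{j=1}^Jj^\kappa e^{-j/2}(N_j/N)^{1/2}.$$

For fixed $j$ and any $\eta>0$, the ergodic theorem gives $\limsup_JN_j/N\le\mathbb P(w(U_0)\le\eta)$ a.s. Hence $N_j/N\to0$ a.s., and the sum tends to zero by dominated convergence. Also $S_{\tau_n}(g)/n\to\vartheta(g)/\mu$ a.s. Applying this to $g$ and to the constant $1$ proves (i).

*Part (ii).* We have $\mathbb EV_j\le LN\min(F(j/J),h)$. As $V_j$ is an integer, $V_j^{1-\gamma}=\min(V_j,V_j^{1-\gamma})$, which is a concave function of $V_j$. Jensen's inequality gives

$$\mathbb EV_j^{1-\gamma(j/J)}\le Cn\,\Phi_n(j/J,h).$$

Since $\mathbb E(W\mid U)\le C$, we obtain

$$\mathbb E\Big(|\hat S_n(g)-S_{\tau_n}(g)|\,1_{\Omega\cap\{\tau_n\le N\}}\Big)\le Cn\,\Sigma_n(h),\qquad \Sigma_n(h):=\sum_{j=1}^Jj^\kappa\Phi_n(j/J,h).\tag{5.6}$$

Now $\Phi_n(j/J,h)\le R_n(h)$, and also $\Phi_n(j/J,h)\le n^{-j/(2J)}\le e^{-j/4}$. Splitting the sum at $j=4\log(e/R_n(h))$ gives

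$$\Sigma_n(h)\le CR_n(h)\log^{\kappa+1}(e/R_n(h)).\tag{5.7}$$

Markov's inequality completes the proof. $\square$

**Proof of Theorem 2.** Choose $\eta_0>0$ with $LF(\eta_0)\le1/2$. By (A2), $\mu\ge\mu_0:=\eta_0/2$. Take $N=\lceil2e^J/\mu_0\rceil$. Then (5.6) holds with a constant that is uniform over the class.

The sum $\sum_{t\le N}\xi_t$ has mean at least $2n$, and by (A3) its variance is at most $Cn$. Hence the event $\Omega\cap\{\tau_n\le N\}$ fails with probability at most $C/n$.

Let $g$ be one of $g_0,g_1$, with $1/n\le h\le h_0$. By (A4), $g(U_0,U_1)$ has variance at most $Ch$. By (A3) and (A4), its autocovariance at lag $t\ge1$ is at most $C\min(h^2,t^{-2})$ in modulus. A sum of $l$ consecutive terms therefore has variance at most $Clh$. For a general $|g|\le1$, the same bound holds with $h=1$, by (A3) alone.

Every partial sum is a sum of dyadic blocks, with at most one block of each length. Bounding the largest squared block of each length by the sum of their squares, we get

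$$\mathbb E\max_{k\le N'\le N}|S_{N'}(g)-(N'-k)\vartheta(g)|\le C\sqrt{nh}\,\log n\le Cn\,\Sigma_n(h).\tag{5.8}$$

The last step uses the term $j=J$ of $\Sigma_n(h)$, which equals $J^\kappa\sqrt{h/n}$.

Taylor's formula gives $\vartheta(g_i)=hf(x)m(x)^i+O(h^{\beta+1})$ for $i=0,1$. For $z_0>0$ and $|m_0|\le1$, considering whether or not $|z-z_0|<z_0/2$ shows that

$$\big|[y/z]-m_0\big|\le4\big(|y-m_0z_0|+|z-z_0|\big)/z_0.$$

Apply this to (2.3) with $z_0=(\tau_n-1)hf(x)\ge cnh$, and to $\hat\vartheta_n(g)$ with $z_0=\tau_n-k$. By (5.6) and (5.8),

$$\mathbb E|\hat m_{n,h}(x)-m(x)|\le C\Big(h^\beta+\frac{\Sigma_n(h)}h\Big),\qquad \mathbb E|\hat\vartheta_n(g)-\vartheta(g)|\le C\,\Sigma_n(1).\tag{5.9}$$

The theorem follows from (5.7) and (2.6). $\square$

We turn to the lower bounds. Let $\pi_\ell=c_q(1+\ell)^{-q}$, $\ell\ge0$, where $c_q$ makes $\pi$ a probability distribution. For a summable sequence $d$, define its thinning by

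$$d^{(p)}_\ell=\sum_{i\ge\ell}d_i\binom i\ell p^\ell(1-p)^{i-\ell}.$$

The next lemma is a pointwise form of the extremal construction of Polyanskiy *et al.* (2017), with a prescribed tail.

**Lemma 3.** *For $0<\eta\le1$ and $T\ge1$, there is a real sequence $d$ such that, for all $\ell\ge0$ and $0<p\le\eta$,*

$$|d_\ell|\le\pi_\ell,\qquad d_0\ge c\,T^{-q}e^{-T/2},\qquad |d_\ell^{(p)}|\le e^{-T/(4\gamma(\eta))}\,\pi_\ell^{(p)}.$$

*The constant $c$ depends only on $q$.*

**Proof of Lemma 3.** If $\eta\ge1/2$, take $d_\ell=e^{-T/2}\pi_01_{\{\ell=0\}}$. Suppose now that $\eta<1/2$. For $|z|<1$, put

$$\Psi_T(z)=(1-z)^{2q}\exp\Big(\frac T2-\frac T{1-z}\Big)=\sum_\ell y_\ell(T)z^\ell.$$

The exponential has modulus at most $1$. The $q$-th derivative of $\Psi_T$ is this exponential times a fixed linear combination of the terms $T^i(1-z)^{q-i}$, $0\le i\le q$. Cauchy's estimates for $\Psi_T$ and for this derivative give $|y_\ell(T)|\le C_1T^q\pi_\ell$ for all $T\ge1$. Set $d_\ell=y_\ell(T)/(C_1T^q)$. The first two claims follow.

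The generating function of the thinned coefficients is

$$\Psi_T(1-p+pz)=p^{2q}e^{-T(1-p)/(2p)}\,\Psi_{T/p}(z).$$

Hence $|d_\ell^{(p)}|\le p^qe^{-T(1-p)/(2p)}\pi_\ell$.

Let $\Theta$ be the time of the $(\ell+1)$-th success in Bernoulli trials with parameter $p$. By Jensen's inequality,

$$\pi_\ell^{(p)}=p^{-1}c_q\,\mathbb E\Theta^{-q}\ge p^{q-1}\pi_\ell.$$

Since $(1-p)/(2p)\ge1/(4\gamma(\eta))$, the third claim follows. $\square$

**Proposition 2.** *Assume (B1) and (B2), and let $L$ be large enough. For $0<\eta\le1$ and $0<h\le h_0$, put $G=\min(F(\eta),h)$ and*

$$T=1+2\gamma(\eta)\log\max(1,nG),\qquad \Delta=\min\big(h^\beta,\ T^{-q}\Phi_n(\eta,h)/h\big).$$

*For all large $n$, uniformly in $\eta$ and $h$, the minimax risks over $\mathcal P_M$ for $m(x)$ and for $\vartheta(g^*)$ are at least $c\Delta$ and $ch\Delta$, respectively.*

**Proof of Proposition 2.** We may assume $G>0$. In the chains constructed below, a visit near $x$ is followed by a run of rarely recorded values, possibly empty, and then by a value that carries a sign. The regression function depends on the mean sign after empty runs. The record reveals only a thinned run length.

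*Step 1: the chains.* By (B1), there are disjoint sets $E^0_\pm$ outside $I$, of positive $\nu$-measure, with $\inf_{E_+^0}\phi-\sup_{E_-^0}\phi\ge2c_1>0$. They cut $\{w\le\eta\}\setminus I$ into three pieces. Since $\nu$ has no atoms, we can form a set $B$ by taking half of the mass of each piece.

Put $E_\pm=E_\pm^0\setminus B$ and $E=E_+\cup E_-$. Then $\nu(B)\ge cF(\eta)$ by (B2), and $\nu(E_\pm)\ge c$. Let $\nu_B$ and $\nu_\pm$ be the normalized restrictions of $\nu$ to $B$ and $E_\pm$. We have $p:=\int w\,d\nu_B\in(0,\eta]$. We also have $\int w\,d\nu_\pm\ge c$, because $F(0+)=0$.

Write $\int\phi\,d\nu_\pm=\bar\phi\pm\delta$, where $\delta\ge c_1$, and put

$$\varrho=\frac{1-\pi_0}\delta\Big(\bar\phi-\int\phi\,d\nu_B\Big),\qquad \lambda=\frac G{h(1+2/c_1)}.$$

Thus $\lambda(1+|\varrho|)\le1$. Take $d$ from Lemma 3. If $\lambda d_0>h^\beta$, multiply $d$ by $h^\beta/(\lambda d_0)$. By the choice of $T$,

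$$c\Delta\le\lambda d_0\le h^\beta,\qquad |d^{(p)}_\ell|\le\max(1,nG)^{-1/2}\,\pi^{(p)}_\ell.\tag{5.10}$$

Fix a smooth function $\psi:\mathbb R^+\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. Let $\psi_h(u)=\psi((u-x)/h)$. For a hypothesis $\iota=\pm1$ and $u\in I$, define a probability distribution on the pairs $\ell\ge0$, $\varepsilon=\pm1$, by

$$P_\iota(\ell,\varepsilon\mid u)=\tfrac12\big\{1-\lambda\psi_h(u)(1-\varrho\varepsilon)\big\}1_{\{\ell=0\}}+\tfrac12\lambda\psi_h(u)(\pi_\ell+\iota\varepsilon d_\ell).\tag{5.11}$$

For $\ell\ge1$, let $\chi_{\ell,\varepsilon}$ be proportional to $\sum_{i\ge\ell}(\pi_i+\iota\varepsilon d_i)$, with total mass $1$. Labels with $\chi_{\ell,\varepsilon}=0$ will never be visited and are ignored.

Identify $(B,\nu_B)$, up to null sets, with $[0,1)$ under Lebesgue measure. Cut it into $M$ equal cells. Regard the $i$-th cell as a circle and, starting from an offset $\omega_i$, cut it into arcs of relative lengths $\chi_{\ell,\varepsilon}$. Let $B_{\ell,\varepsilon}$ be the union of the arcs labelled $(\ell,\varepsilon)$, and let $\nu_{\ell,\varepsilon}$ be the normalized restriction of $\nu$ to it. Put $\nu_{0,\varepsilon}=\nu_\varepsilon$.

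The chain moves as follows.

- From $E$, it jumps with equal probabilities to a uniform point of $I$ or to a draw from $(\nu_++\nu_-)/2$.
- From $u\in I$, it selects $(\ell,\varepsilon)$ by (5.11) and jumps to a draw from $\nu_{\ell,\varepsilon}$.
- From $B_{\ell,\varepsilon}$, it jumps to a draw from $\nu_{\ell-1,\varepsilon}$.

A *cycle* is the path after one visit to $E$, up to and including the next visit. The cycles are independent and identically distributed. The law of their length $\Lambda$ does not depend on $\iota$, $M$ or $\omega$, and

$$\mathbb P(\Lambda=1)=\tfrac12,\qquad \mathbb P(\Lambda>t)\le Ct^{1-q},\qquad \mathbb E\Lambda\le C.$$

We take the stationary version of the chain.

*Step 2: the regression function.* As $M\to\infty$, we have $\int\phi\,d\nu_{\ell,\varepsilon}\to\int\phi\,d\nu_B$ for each $\ell\ge1$, uniformly in $\omega$. Indeed, the two integrals agree for functions that are constant on cells, and the cell averages of $\phi$ converge to $\phi$ in $L^1(\nu_B)$. By (5.11), dominated convergence and the choice of $\varrho$,

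$$m(u)=\bar\phi+\lambda\psi_h(u)\big(\iota\delta d_0+o(1)\big),\qquad u\in I.\tag{5.12}$$

The $o(1)$ does not depend on $u$ and is uniform in $\omega$. Take $M$ so large that its modulus is at most $\delta d_0/2$.

*Step 3: the chains belong to $\mathcal P_M$.* The stationary law is the mean occupation measure of a cycle, divided by $\mathbb E\Lambda$. On $I$ it is uniform, with mass $1/(2\mathbb E\Lambda)$. On $E_\pm$ it is a multiple of $\nu_\pm$. On $B$ it is a multiple of $\nu_B$, by the choice of $\chi$, with mass at most $C\lambda h\le CG\le C\nu(B)$. This proves (A2) for large $L$.

Condition (A4)(i) follows from (5.10) and (5.12), since $\psi_h$ has Hölder norm at most $Ch^{-\beta}$. From any state, the chance of jumping into $[x,x+h']$ is at most $h'/h_0$ for $h'\le h_0$. This gives (A4)(ii).

For (A3) we use a coupling. Attach an independent cycle, of length $\Lambda_s$, to each time $s\ge0$. Run two independent stationary copies of the chain until their respective first visits to $E$ at a time $\ge0$. From then on, a copy that is in $E$ at time $s$ follows the cycle attached to $s$.

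Let $t\ge9$ and $b=\lfloor\sqrt t\rfloor$. Outside an event of probability at most $Cb^{3-q}$, both copies visit $E$ by time $b$, and $\Lambda_0,\dots,\Lambda_t\le b$. For $s=2b,3b,\dots,(b-1)b$, consider the events

$$\{\Lambda_{s-i}\le i\ \text{ for all }1\le i\le b\}.$$

They are independent, and each has probability at least $\prod_{i\ge1}\max(\frac12,1-Ci^{1-q})\ge c$.

Suppose that one of them occurs, outside the exceptional event. For either copy, the last visit to $E$ before time $s$ takes place at some time $s-i$ with $i\le b$. Its next visit is then exactly at $s$. The two copies therefore agree from time $s+1\le t$ onwards. The second copy is independent of the path of the first up to time $0$. Hence

$$\alpha(t)\le C\big(b^{3-q}+(1-c)^{b-2}\big)\le Ct^{-r}.$$

*Step 4: the records are hard to distinguish.* Draw the offsets $\omega_i$ independently and uniformly. Condition on $U_0\in E$. This event has probability $1/\mathbb E\Lambda\ge c$, whatever $\iota$ and $\omega$.

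The last value of each cycle is recorded with probability at least $c$. So, for a large constant $C_2$, the first $n'=\lceil C_2n\rceil$ cycles contain at least $n$ records with probability tending to $1$.

A draw from $\nu_{\ell,\varepsilon}$ with $\ell\ge1$ selects a cell uniformly. After averaging over $\omega$, draws that fall in distinct cells are independent and uniform in those cells. The number of such draws in $n'$ cycles is finite, with a law that does not depend on $M$. We may therefore replace them all by independent draws from $\nu_B$, at a cost in total variation that vanishes as $M\to\infty$.

After this replacement, reveal to the observer, for each cycle, its values in $I\cup E$ with their indicators $\xi$, and its recorded values in $B$. Given a visit to $u\in I$, consider the number of recorded values in $B$ and the sign $\varepsilon$. Their law $P_\iota^{(p)}$ is (5.11) with $\pi^{(p)},d^{(p)}$ in place of $\pi,d$. Given these variables, nothing else that is revealed depends on $\iota$. By (5.10),

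$$\sum_{\ell,\varepsilon}\frac{(P_+^{(p)}-P_-^{(p)})^2}{P_+^{(p)}+P_-^{(p)}}\le2\lambda\psi_h(u)\sum_\ell\frac{(d_\ell^{(p)})^2}{\pi_\ell^{(p)}}\le\frac{2\lambda\psi_h(u)}{\max(1,nG)}.$$

Averaging over $u$, the squared Hellinger distance for one cycle is at most $CG/\max(1,nG)\le C/n$. The Hellinger affinity of $n'$ cycles is thus at least $(1-C/n)^{n'}\ge c$. One minus the total variation distance is at least half the squared affinity.

Take $n$ large, and then $M$ large. Undoing the conditioning, we conclude that the two mixture laws of $(X_1,\dots,X_n)$ are at total variation distance at most $1-c$.

By (5.10) and (5.12), for every $\omega$,

$$\iota\big(m(x)-\bar\phi\big)\ge c\Delta,\qquad \iota\Big(\vartheta(g^*)-\frac{\bar\phi}{2\mathbb E\Lambda}\Big)\ge ch\Delta.$$

Le Cam's two-point argument, applied to the two mixtures, gives the result. $\square$

**Proof of Theorem 3.** Given $h$, choose $\eta$ with $\Phi_n(\eta,h)\ge R_n(h)/2$. Then $\max(1,nG)^{\gamma(\eta)}\le2/R_n(h)$, so that $T\le C\log(e/R_n(h))$. For $m(x)$, apply Proposition 2 with $h=h_n$ and use (2.6). For $\vartheta(g^*)$, apply it with $h=h_0$ and use $R_n(h_0)\ge h_0R_n$. $\square$

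**Proof of Theorem 4.** For $\eta=j/J$ we have

$$\Phi_n(\eta,h)\le F(\eta)^{1-\gamma(\eta)}n^{-\gamma(\eta)}\le C\eta^a\,\eta^{-a\eta}e^{-j/4}\le C(j/J)^ae^{-j/4}.$$

Hence $\Sigma_n(h)\le C(\log n)^{-a}$ for every $h$, and (5.9) gives both upper bounds.

For the lower bounds, take $\eta=1/\log n$ in Proposition 2. Use $h=(\log n)^{-a/(\beta+1)}$ for $m(x)$, and $h=h_0$ for $\vartheta(g^*)$. In both cases, for large $n$, we have $G=F(\eta)\asymp(\log n)^{-a}$ and $\max(1,nG)^{\gamma(\eta)}\le e$. Thus $T\le3$ and

$$\Delta\ge c\min\big(h^\beta,(\log n)^{-a}/h\big).$$

This gives the two stated orders. $\square$
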